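\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Approximation Rates for Neural Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast ReLU networks of width $W$ and depth $L$ approximate optimal transport maps in $\R^D$, $D\geq2$, when no regularity of the map is assumed. For the quadratic cost, a bounded source density on a cube and an arbitrary bounded target, the $L^2$ error is $O\big((W^2L^2\log W)^{-1/D}\big)$. This is the rate for Lipschitz functions, although the map may jump on a dense set. We find the rate for every $L^p$ error, every integrability of the source density and every moment condition on the target, and prove lower bounds which match up to constants when $L$ is polynomial in $W$ or $W$ is bounded. For the $\gamma$-weak quadratic cost, we prove that no uniform rate exists.
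\end{abstract}

\section{Introduction}

Neural optimal transport (OT) solvers represent a transport map by a network and then use this network as a generative model. The representation is justified by the \textbf{universal approximation theorem} of \citet[Theorem 1]{not}: if the source and the noise are compactly supported and the target has a finite second moment, then every stochastic transport map is an $L^2$ limit of networks. The theorem does not bound the size of these networks. The usual rates for H\"older functions do not fill the gap, since an OT map from a cube to two separated clusters is already discontinuous.

In this paper, we find the \textbf{rate of approximation} of OT maps under integrability assumptions alone. Put $n=W^2L^2\log W$. For the quadratic cost, a bounded source density and a target with a bounded $q$-th moment, the worst-case $L^2$ error is as follows. The first column is the moment assumption of \citet{not}.

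\begin{center}
\begin{tabular}{cccc}
\toprule
$q=2$ & $2<q<2D$ & $q=2D$ & $2D<q\leq\infty$\\
\midrule
no decay & $n^{-\frac{q-2}{q(D-1)}}$ & $n^{-\frac1D}(\log n)^{\frac{D+1}{2D}}$ & $n^{-\frac1D}$\\
\bottomrule
\end{tabular}
\end{center}

\textbf{Contributions.} We prove that gradients of convex Lipschitz functions can be covered (\S\ref{sec-cells}), encoded (\S\ref{sec-codes}) and computed by networks (\S\ref{sec-network}) at the Lipschitz rate in $L^{2D/(D-1)}$, with no logarithmic loss. No larger exponent has this property. We deduce rates for OT maps in all $L^p$ norms, with extensions to other strong costs and to a weak cost with an arbitrary compactly supported source (\S\ref{sec-main}). We prove lower bounds and show that the $\gamma$-weak quadratic cost admits no rate (\S\ref{sec-lower}).

\textbf{Notations.} Throughout, $D\geq2$, $I=[-1,1]^D$ and
\[
p_*=\frac{2D}{D-1},\qquad \beta_*=\frac1{p_*}.
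\]
We write $|\cdot|$ for the Euclidean norm and for the volume, and $\|\cdot\|_s$ for the norm of $L^s(I,dx)$. We put $M_q(\bQ)=(\int|y|^qd\bQ)^{1/q}$, with the usual meaning for $q=\infty$. The set of convex $1$-Lipschitz functions on $I$ is $\cF$. Constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $D$ and, from \S\ref{sec-main} on, on the exponents $p,q,r$.

\section{Preliminaries}\label{sec-prelim}

This section collects the facts about OT and networks on which the proofs rely.

\textbf{Strong OT.} Let $\bP,\bQ$ be distributions on $\R^D$ and let $\bP$ have a density. There is a $\bP$-a.e.\ unique map $T^*=\nabla\varphi$ with $\varphi$ convex and $T^*_\#\bP=\bQ$ \citep{brenier,mccann}. We call it the \textit{OT map}. If both distributions have second moments, it induces the unique optimal plan for the cost $\frac12|x-y|^2$. The Wasserstein-$p$ distance is $\bW_p$.

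\textbf{Weak OT.} For a weak cost $C(x,\mu)$, one minimizes $\int C(x,\pi(\cdot|x))\,d\bP(x)$ over the plans $\pi$ with marginals $\bP,\bQ$ \citep{grst}. Given a noise distribution $\bS$, a \textit{stochastic OT map} is a function $T^*(x,z)$ such that $(x,T^*(x,z))$, with $(x,z)\sim\bP\times\bS$, is distributed as an optimal plan. The main example of \citet{not} is the $\gamma$-weak quadratic cost
\begin{equation}\label{eq-weak}
C(x,\mu)=\int\tfrac12|x-y|^2d\mu(y)-\tfrac\gamma2\operatorname{Var}(\mu).
\end{equation}

\textbf{Networks.} Let $\sigma(t)=\max\{t,0\}$. The class $\cN(W,L)$ consists of the networks with activation $\sigma$, at most $L$ hidden layers of at most $W$ units, and arbitrary real weights. A value is carried through a layer by $t=\sigma(t)-\sigma(-t)$. A number $|t|\leq\Lambda$ is multiplied by a bit $\chi\in\{0,1\}$ by the \textit{gate}
\begin{equation}\label{eq-gate}
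\chi t=\sigma(t+\Lambda\chi-\Lambda)-\sigma(-t+\Lambda\chi-\Lambda).
\end{equation}

A \textit{step network} may also use the activation $\one[t\geq0]$. Replace each such unit by $\sigma(\Lambda t+1)-\sigma(\Lambda t)$. For a fixed input, no value in the network changes once $\Lambda$ is large. After clipping the output, dominated convergence applies. Hence a step network $I\to\R^D$ of width $W$ and depth $L$ lies in the $L^p(\bP)$ closure of $\cN(2W+2D,L+1)$, for every $\bP$ on $I$ and $p<\infty$. It therefore suffices to construct step networks.

\textbf{Pseudo-dimension.} By \citet{bhlm}, for $W\geq2$ the scalar networks in $\cN(W,L)$ with $D$ inputs have pseudo-dimension at most an integer
\begin{equation}\label{eq-pdim}
V\asymp\bar n,\qquad \bar n=W^2L^2\min\{\log(WL),W\}.
\end{equation}
By Sauer's lemma, for $K\geq V$ fixed points $x_k$ and thresholds $\vartheta_k$, these networks $f$ produce at most $(eK/V)^V$ vectors $(\one[f(x_k)>\vartheta_k])_{k\leq K}$.

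\textbf{John's theorem.} For a convex body $K\subset\R^D$, there are a point $z$ and a centered ellipsoid $\mathcal E$ with $z+\mathcal E\subset K\subset z+D\mathcal E$. If $K=-K$, one may take $z=0$ and replace the factor $D$ by $\sqrt D$.

\section{Related Work}

\textbf{Qualitative results} in the spirit of \citep[Theorem 1]{not} have since been proved for other solvers \citep{tarasov,gazdieva}. Another line of work gives rates for the \textbf{generated distribution}, e.g., the $\bW_p$ error $(W^2L)^{-1/D}$ of \citet{ylw}. There the network may realize any convenient map, so these bounds do not control the distance to the OT map.

\textbf{Regular maps.} \citet{syz} approximate $\alpha$-H\"older functions, $\alpha\leq1$, at the rate $n^{-\alpha/D}$. Recent size bounds in neural OT apply results of this kind under hypotheses which make the map H\"older \citep{lin} or the potential very smooth \citep{micheli}. \citet{pv} allow jumps along smooth surfaces. A general OT map has none of these properties.

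\textbf{Irregular maps.} For bounded targets, we know two ways to get a rate from the literature. First, a convex Lipschitz function is within $O(m^{-2/D})$ of a maximum of $m$ affine functions \citep{dudley,bi}. Integration by parts turns this into the $L^2$ error $O(m^{-1/D})$ for the gradient. Spending $O(1)$ neurons on each piece gives at best $(WL)^{-1/D}$. Second, the gradient has bounded variation. The Besov results of \citet{siegel} and \citet{yang} then give $(WL)^{-2/D}$ in $L^p$ for $p<D/(D-1)$, and, by interpolation, $(WL)^{-1/(D-1)+o(1)}$ in $L^2$. Our bound $(W^2L^2\log W)^{-1/D}$ holds up to and including $p=2D/(D-1)$. In $L^2$, it has a strictly better exponent than both for every $D\geq3$.

\textbf{Metric entropy.} Gradients of $\cF$ have $\epsilon$-entropy of order $\epsilon^{-D}$ in $L^1$ \citep{acn}. The same bound in $L^2$ follows from \citep{bronshtein} by the integration by parts above. We have not found the bound in $L^{p_*}$ (Lemma \ref{lem-entropy}) in the literature. \citet{gw} found a related phase transition for the values of bounded convex functions.

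\textbf{Borrowed techniques.} Our cells are a functional version of Macbeath regions \citep{bl}. Pairing such regions with dual ones through a volume product comes from polytope approximation \citep{afm}. The new geometric step is the stopping rule \eqref{eq-stop}, together with a count which sums over all scales without loss. The network uses bit extraction \citep{bhlm,yarotsky,syz}, scans records packed into one weight as in \citep{vys}, and tabulates all patterns of logarithmic size as in succinct data structures \citep{jacobson}. The passage from pseudo-dimension to $L^p$ lower bounds is standard \citep{achour,siegel}.

\section{Approximation of OT Maps}

We first cover the cube by cells adapted to a convex potential. After rescaling, the potential on each cell belongs to $\cF$ again, so the covering can be iterated. A bounded number of iterations gives a search structure which a network can store and query.

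\subsection{Cells Adapted to a Convex Potential}\label{sec-cells}

Let $\mathbb B$ be the closed ball of radius $3\sqrt D$ about the origin. Let $\cU$ be the set of functions $u=\varphi+\frac12|\cdot|^2$, where $\varphi:\R^D\to\R$ is convex, $2$-Lipschitz and equal to $2|x|-3\sqrt D$ outside $\mathbb B$. Up to an additive constant, each element of $\cF$ is the restriction of such a $\varphi$. Indeed, extend it to a convex $1$-Lipschitz function on $\R^D$, subtract its value at $0$, and take the maximum with $2|x|-3\sqrt D$.

Fix $u\in\cU$. Let $u^*$ be its convex conjugate and $F(x,y)=u(x)+u^*(y)-\ip xy\geq0$. For $t>0$, put
\[
K_t(x)=\{y:F(x,y)\leq t\},\qquad \omega_t(x)=\operatorname{diam}K_t(x),\qquad
\|h\|_{x,t}=\frac1t\max_{y,y'\in K_t(x)}\ip{y-y'}{h}.
\]
Since $u$ and $u^*$ are finite, $K_t(x)$ is a convex body and $\|\cdot\|_{x,t}$ is a norm. Its unit ball is $E_t(x)$.

\begin{lemma}[Local geometry]\label{lem-local}
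Let $x\in\R^D$, $y_0\in\partial u(x)$, $t>0$ and $\lambda\geq1$.
\begin{enumerate}
\item[(a)] $\omega_t(x)\leq\omega_{\lambda t}(x)\leq\lambda\omega_t(x)$ and $\lambda^{-1}\|h\|_{x,t}\leq\|h\|_{x,\lambda t}\leq\|h\|_{x,t}$.
\item[(b)] If $h\in E_t(x)$, then $\frac12|h|^2\leq u(x+h)-u(x)-\ip{y_0}h\leq t\|h\|_{x,t}$.
\item[(c)] If $x'\in x+\frac12E_t(x)$, then $K_t(x)\subset K_{2t}(x')$ and $K_t(x')\subset K_{2t}(x)$. The diameters $\omega_t$ at $x$ and $x'$ agree up to a factor $2$, and so do the norms.
\item[(d)] $E_t(x)$ contains the centered ball of radius $t/\omega_t(x)$ and lies in that of radius $\sqrt{2t}$. Moreover, $|E_t(x)|\lesssim t^{(D+1)/2}/\omega_t(x)$, and $|y-x|\leq2+\sqrt{2t}$ for $y\in K_t(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $F(x,\cdot)$ is convex and vanishes at $y_0$. Thus $K_t(x)\subset K_{\lambda t}(x)\subset y_0+\lambda(K_t(x)-y_0)$. This gives (a), and also
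\begin{equation}\label{eq-slope}
|\ip{y-y_0}h|\leq\max\{t,F(x,y)\}\,\|h\|_{x,t}\qquad\text{for all }y,h.
\end{equation}
The middle term in (b) equals $\sup_y\{\ip{y-y_0}h-F(x,y)\}$. Its upper bound follows from \eqref{eq-slope}, and its lower bound is the strong convexity of $u$.

For (c), write $x'=x+h$ and
\[
F(x',y)=F(x,y)+\big[u(x+h)-u(x)-\ip{y_0}h\big]-\ip{y-y_0}h .
\]
By (b) and \eqref{eq-slope}, this is at most $2t$ if $F(x,y)\leq t$, and exceeds $t$ if $F(x,y)>2t$. The inclusions follow. Each $K_{2t}$ lies in a translate of $2K_t$, which gives the factors $2$.

In (d), the inner ball comes from $\|h\|_{x,t}\leq\omega_t(x)|h|/t$ and the outer ball from (b). In the direction of a diameter of $K_t(x)$, the set $E_t(x)$ has width at most $2t/\omega_t(x)$. This bounds its volume. Finally, $F(x,y)\geq\sup_h\{\ip{y-x}h-2|h|-\frac12|h|^2\}=\frac12(|y-x|-2)_+^2$.
\end{proof}

We now choose the level $t$ separately at each point. The function $g_x(t)=\omega_t(x)t^{(D-1)/2}$ is positive and continuous, and $g_x(\lambda t)\geq\sqrt\lambda\,g_x(t)$ for $\lambda\geq1$. Hence, for a real $m\geq1$, there is a unique $\tau(x)=\tau^u_m(x)$ with
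\begin{equation}\label{eq-stop}
\omega_{\tau(x)}(x)\,\tau(x)^{(D-1)/2}=1/m .
\end{equation}
We write $K(x),\omega(x),E(x),\|\cdot\|_x$ for the objects at this level. Lemma \ref{lem-local}(d) gives $\sqrt{t/2}\leq\omega_t(x)\leq4+2\sqrt{2t}$, and so
\begin{equation}\label{eq-range}
(8m)^{-2}\leq\tau(x)\leq2,\qquad\omega(x)\leq8 .
\end{equation}
If $x'\in x+\frac12E(x)$, then $g_{x'}(\tau(x))\in[\frac1{2m},\frac2m]$ by Lemma \ref{lem-local}(c). Together with (a), this yields
\begin{equation}\label{eq-slow}
\frac{\tau(x')}{\tau(x)}\in\big[\tfrac14,4\big],\qquad
\frac{\omega(x')}{\omega(x)},\ \frac{\|h\|_{x'}}{\|h\|_x}\in\big[\tfrac18,8\big]\quad(h\neq0).
\end{equation}
The rule \eqref{eq-stop} gives every cell the same error budget in $L^{p_*}$. Indeed, $p_*-1=\frac{D+1}{D-1}=1+\frac{p_*}D$, so
\begin{equation}\label{eq-budget}
|E(x)|\,\omega(x)^{p_*}\lesssim\big(\omega(x)\tau(x)^{(D-1)/2}\big)^{\frac{D+1}{D-1}}=m^{-1-p_*/D}.
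\end{equation}
The next lemma shows that $O(m)$ cells suffice, although $\tau$ may range over about $\log m$ dyadic scales.

\begin{lemma}[Number of cells]\label{lem-cover}
For $0<\delta\leq\frac12$, the ball $\mathbb B$ is covered by $O(\delta^{-D}m)$ sets $x_i+\delta E(x_i)$ with $x_i\in\mathbb B$.
\end{lemma}

\begin{proof}
Put $\delta'=\delta/65$. Take points $x_1,\dots,x_k\in\mathbb B$ for which the sets $x_i+\delta'E_i$ are disjoint; the subscript $i$ means evaluation at $x_i$. We first prove that $k\lesssim\delta^{-D}m$.

Choose ellipsoids with $z_i+\mathcal E_i\subset K_i\subset z_i+D\mathcal E_i$, and put $K_i'=z_i+\frac12\mathcal E_i$. With $\circ$ denoting the polar body, $E_i=\tau_i(K_i-K_i)^\circ\supset\frac{\tau_i}{2D}\mathcal E_i^\circ$. The product $|\mathcal E_i||\mathcal E_i^\circ|$ depends only on $D$, so $|E_i||K_i'|\gtrsim\tau_i^D$. Therefore
\begin{equation}\label{eq-count}
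k\lesssim\int\sum_{i:\,y\in K_i'}\tau_i^{-D}|E_i|\;dy .
\end{equation}
All the $K_i'$ lie within distance $4$ of $\mathbb B$. It suffices to bound the integrand by $O(\delta^{-D}m)$.

Fix $y$. Let $S_t=\{x:F(x,y)\leq t\}$, and let $b_t$ be the least width of a slab containing $S_t$. The function $F(\cdot,y)$ is $1$-strongly convex with minimum $0$. Thus $S_t$ lies in a ball of radius $\sqrt{2t}$, and $b_{2t}\leq2b_t$. For $a_t=t^{-(D+1)/2}b_t$, we get
\begin{equation}\label{eq-at}
t^{-D}|S_t|\lesssim a_t,\qquad a_{2t}\leq2^{-1/2}a_t .
\end{equation}
Group the indices with $y\in K_i'$ according to the number $t\in2^{\mathbb Z}$ for which $t/4<\tau_i\leq t/2$. By Lemma \ref{lem-local}(c), the disjoint sets $x_i+\delta'E_i$ of group $t$ lie in $S_t$. Hence this group contributes $O(\delta^{-D}a_t)$ to the integrand.

Suppose that group $t$ contains an index $i$. Let $v$ be a longest semi-axis of $\frac12\mathcal E_i$. Then $|v|\geq\omega_i/(4D)$ and $y\pm v\in K_i$. For $x\in S_t$, we have
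\[
\pm\ip{x-x_i}v=F(x_i,y\pm v)+F(x,y)-F(x_i,y)-F(x,y\pm v)\leq2t .
\]
So $b_t\leq16Dt/\omega_i$, and \eqref{eq-stop} gives $a_t\leq16Dm$. We apply this to the least $t$ with a nonempty group and sum the geometric series from \eqref{eq-at}. This bounds the integrand in \eqref{eq-count}.

Now take a family with the largest possible $k$. For $x\in\mathbb B$, the set $x+\delta'E(x)$ meets some $x_i+\delta'E_i$. By \eqref{eq-slow}, applied at a common point, the norms at $x$ and $x_i$ agree up to a factor $64$. Thus $\|x-x_i\|_{x_i}\leq65\delta'=\delta$.
\end{proof}

\subsection{Finite Descriptions of Gradients}\label{sec-codes}

We draw two consequences from Lemma \ref{lem-cover}. The first is a code of optimal length, which comes with no efficient decoder.

\begin{lemma}[Entropy at the critical exponent]\label{lem-entropy}
For $m\geq1$, there is a subset of $\cF$ with $e^{O(m)}$ elements such that every $\varphi\in\cF$ satisfies $\|\nabla\varphi-\nabla\psi\|_{p_*}\lesssim m^{-1/D}$ for some $\psi$ in this subset.
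\end{lemma}

\begin{proof}
For $u\in\cU$, let $\mathcal B_m(u)=\{v\in\cU:|v-u|\leq\tau^u_m\text{ on }\R^D\}$. Fix $v\in\mathcal B_m(u)$ and a point $x$. Let $\tau,\omega,E$ refer to $u$ at $x$, and let $l$ be a supporting affine function of $u$ at $x$, with slope $y_0$. By \eqref{eq-slow} and Lemma \ref{lem-local}(b), $|v-l|\leq5\tau$ on $x+\frac12E$. Since $v-l$ is convex,
\begin{equation}\label{eq-lip}
v-l\ \text{ is $40\tau$-Lipschitz for $\|\cdot\|_x$ on }x+\tfrac14E .
\end{equation}
Let $y$ belong to the set $K_\tau(x)$ formed for $v$. Then $v(x+h)\geq v(x)+\ip yh-\tau$ for all $h$. Hence $\ip{y-y_0}h\leq11\tau$ on $\frac12E$, and $|y-y_0|\leq22\omega$ by Lemma \ref{lem-local}(d). In particular, the function $g_x$ formed for $v$ satisfies $g_x(\tau)\leq44/m$. We conclude that
\begin{equation}\label{eq-stable}
|\nabla v-\nabla u|\leq22\,\omega\ \text{ a.e.},\qquad\tau^v_{2m}\geq88^{-2}\,\tau^u_m\ \text{ everywhere}.
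\end{equation}
The first inequality, \eqref{eq-slow}, \eqref{eq-budget} and Lemma \ref{lem-cover} with $\delta=\frac12$ give $\|\nabla v-\nabla u\|_{p_*}\lesssim m^{-1/D}$.

Next, apply Lemma \ref{lem-cover} to $u$ with $\delta=(324\cdot88^2)^{-1}$. Label $v\in\mathcal B_m(u)$ by the integers $\lfloor(v-u)(x_i)/(\delta\tau_i)\rfloor$. There are $e^{O(m)}$ labels. If $v,v'$ have the same label, then \eqref{eq-lip}, \eqref{eq-slow} and \eqref{eq-stable} give
\[
|v-v'|\leq81\delta\tau_i\leq324\,\delta\,\tau^u_m\leq\tau^{v'}_{2m}\qquad\text{on }x_i+\delta E_i .
\]
Outside $\mathbb B$, we have $v=v'$. Thus $\mathcal B_m(u)$ is covered by $e^{O(m)}$ sets $\mathcal B_{2m}(v')$.

By the Arzel\`a--Ascoli theorem and \eqref{eq-range}, $\cU$ is covered by $O(1)$ sets $\mathcal B_1(u)$. By induction, it is covered by $e^{O(m)}$ sets $\mathcal B_m(u)$ whenever $m$ is a power of $2$, and it suffices to treat such $m$. From each of these sets which contains the extension of an element of $\cF$, we keep one such element.
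\end{proof}

The second consequence is a code which spends $O(\log m)$ bits per cell but is easy to decode and can be iterated. A \textit{record} is a tuple $(H,b,s,y)$ of an invertible $D\times D$ matrix, a vector, a positive number and a vector. Its \textit{cell} is $R=\{x:Hx+b\in I\}$. It has \textit{precision} $B$ if all its entries lie in $B^{-1}\mathbb Z\cap(-B,B)$.

\begin{lemma}[Rescaling to the cube]\label{lem-rescale}
Let $\varphi\in\cF$ and $m\geq1$, and let $B$ be an integer with $B/m^2$ sufficiently large in terms of $D$. There are $O(m)$ records $(H_i,b_i,s_i,y_i)$ of precision $B$, whose cells $R_i$ cover $I$, and functions $\varphi_i\in\cF$ with the following property. If $\|G_i-\nabla\varphi_i\|_{p_*}\leq\epsilon$ for all $i$, and $i=i(x)$ is any measurable choice of a cell containing $x$, then
\begin{equation}\label{eq-glue}
G(x)=y_i+s_iH_i^{\top}G_i(H_ix+b_i)\qquad\text{satisfies}\qquad\|G-\nabla\varphi\|_{p_*}\lesssim\epsilon\,m^{-1/D}.
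\end{equation}
\end{lemma}

\begin{proof}
Extend $\varphi$ as in \S\ref{sec-cells} and apply Lemma \ref{lem-cover} with $\delta=1/(8D)$. John's theorem gives a matrix $H$ with $4\|h\|_{x_i}\leq|Hh|_\infty\leq4D\|h\|_{x_i}$. Round its entries to $B^{-1}\mathbb Z$ to get $H_i$. Since $|h|\leq2\|h\|_{x_i}$ and $B$ is large,
\[
3\|h\|_{x_i}\leq|H_ih|_\infty\leq5D\|h\|_{x_i},\qquad\|H_i\|_{\rm op}\lesssim\omega_i/\tau_i\lesssim m^2 .
\]
Let $b_i$ be the rounding of $-H_ix_i$; its error is at most $\frac14$ in each coordinate. Then
\[
x_i+\delta E_i\subset R_i\subset\{x:H_ix+b_i\in2I\}\subset x_i+E_i .
\]
Let $y_i$ be the rounding of a subgradient of $\varphi$ at $x_i$. By Lemma \ref{lem-local}(b) and \eqref{eq-range}, the oscillation of $\varphi-\ip{y_i}\cdot$ on $x_i+E_i$ is at most $\tau_i+4\sqrt D/B\leq3\tau_i$. Pick $s_i\in[3\tau_i,4\tau_i]\cap B^{-1}\mathbb Z$ and define
\[
\varphi_i(H_ix+b_i)=\big(\varphi(x)-\ip{y_i}x\big)/s_i .
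\]
This function is convex and has oscillation at most $1$ on $2I$. Its restriction to $I$ therefore lies in $\cF$. All entries of the record are $O(m^2)$, so it has precision $B$.

We have $\nabla\varphi(x)=y_i+s_iH_i^\top\nabla\varphi_i(H_ix+b_i)$ a.e., and $s_i\|H_i\|_{\rm op}\lesssim\omega_i$. A change of variables in each cell and \eqref{eq-budget} give
\[
\|G-\nabla\varphi\|_{p_*}^{p_*}\lesssim\epsilon^{p_*}\sum_i|E_i|\,\omega_i^{p_*}\lesssim\epsilon^{p_*}m^{-p_*/D}.\qedhere
\]
\end{proof}

\subsection{Construction of the Network}\label{sec-network}

Given integers $W\geq2$ and $L\geq1$, put
\[
w=\lceil\sqrt W\rceil,\qquad d=\Big\lceil\frac{\log(wL)}{\log w}\Big\rceil,\qquad\ell=\lceil L/d\rceil,\qquad m=w\ell,\qquad N=w^3L .
\]
We have $d\leq2+\log_2L\leq3\sqrt L$ and $d\leq2\log(wL)/\log w$. It follows that
\begin{equation}\label{eq-params}
\ell d\leq4L,\qquad m\leq w^d,\qquad N\leq9m^3\leq m^7,\qquad Nm\log N\gtrsim n=W^2L^2\log W .
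\end{equation}
Fix a power $B=w^{O(d)}$ which is large enough for Lemma \ref{lem-rescale} with any parameter in $[1,m]$. A \textit{table} is a numbered list of $O(N)$ pages. A \textit{page} is a list of $O(m)$ records of precision $B$ whose cells cover $I$. Each record also carries a \textit{pointer}, which is the number of a page.

\begin{lemma}[Table search]\label{lem-search}
For every table, there is a step network of width $O(W)$ and depth $O(L)$ which, given a page number $a$ and $x\in I$, returns a record of page $a$ whose cell contains $x$, together with its pointer. Within the same size, a bounded real number can be multiplied exactly by a variable entry of precision $B$, or by a variable integer with $O(d)$ digits in base $w$.
\end{lemma}

\begin{proof}
\textit{Arithmetic.} For an integer $0\leq v<w^k$, the leading base-$w$ digit is $\sum_{i=1}^{w-1}\one[v\geq iw^{k-1}]$. So $O(1)$ layers of width $O(w)$ read this digit, remove it from $v$ and, by \eqref{eq-gate}, multiply it by a bounded real number. By repetition, $O(d)$ layers of width $O(w)$ split off the leading $O(d)$ digits of an integer of known length, or multiply a bounded real number by an integer with $O(d)$ digits. An entry $v$ of precision $B$ is represented by the integer $B(v+B)$, which has $O(d)$ digits. This proves the last claim.

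\textit{Storage.} The \textit{code} of a record is the concatenation of its entries and its pointer, in fields of fixed length. It has $O(d)$ digits. We store a page as $w$ integers, each a concatenation of the same number $O(\ell)$ of codes. Records are repeated to fill the space.

\textit{Fetching the page.} Arrange the pages in $w^2L$ rows, each with the same number $O(w)$ of consecutive pages. A row is then a vector of $O(w^2)$ integers. Go through the rows in $L$ groups of $w^2$. For each group, $O(w^2)$ step units give the indicators that page $a$ lies in each of its rows. The next linear map has these rows and their indices as weights, and adds its result to $O(w^2)$ accumulators. After $O(L)$ layers, we hold the row which contains page $a$ and its index, hence also the position of $a$ in that row. Then $O(w^2)$ gates extract the $w$ integers of page $a$.

\textit{Searching the page.} Process the $w$ integers in parallel, each in a lane of width $O(w)$. A lane splits off one code at a time, separates its fields, computes $Hx+b$ and tests whether $Hx+b\in I$. It multiplies the code by the result of the test and updates a running maximum. This takes $O(\ell d)=O(L)$ layers. The maximum over all lanes is found in $O(1)$ layers: make the $w^2$ pairwise comparisons and gate the first largest value. Codes are nonnegative and at least one test succeeds, so the result is the code of a record whose cell contains $x$. We finally separate its fields.
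\end{proof}

We now combine the two codes. The easy one is used for about $n/\log n$ cells, and the short one supplies the last $\log n$ bits in each cell. To handle unbounded targets later, we let several functions share one table.

\begin{lemma}[Networks for gradients of convex functions]\label{lem-core}
Let $\psi_0,\dots,\psi_J\in\cF$ with $J\leq WL$, and let $\alpha_j>0$ satisfy $\sum_j\alpha_j\leq1$. There is a step network $G(x,j)$ of width $O(W)$ and depth $O(L)$, with values in $I$, such that
\[
\|G(\cdot,j)-\nabla\psi_j\|_{p_*}\lesssim(\alpha_jn)^{-1/D},\qquad j=0,\dots,J .
\]
\end{lemma}

\begin{proof}
Lemma \ref{lem-entropy} gives a \textit{dictionary} of $O(N)$ functions in $\cF$ whose gradients approximate all gradients of $\cF$ within $O((\log N)^{-1/D})$. For each of them, make a page from Lemma \ref{lem-rescale} with parameter $m$, using arbitrary pointers. With $G_i=0$, formula \eqref{eq-glue} approximates its gradient within $O(m^{-1/D})$, which is $O((\log N)^{-1/D})$ by \eqref{eq-params}.

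For each $j$, put $N_j=\max\{1,\alpha_jN\}$ and build a tree of pages with eight levels. The root page comes from Lemma \ref{lem-rescale} applied to $\psi_j$. On levels $1$ to $7$, the $i$-th record of a page points to a page obtained in the same way from its function $\varphi_i$. On level $8$, it points to the page of a dictionary function which approximates $\varphi_i$. We use the parameter $N_j^{1/7}\in[1,m]$ on levels $1$ to $7$, and $m$ on level $8$. The tree has $O(N_j)$ pages. Since $\sum_jN_j\leq N+J+1\lesssim N$, all the pages form a table. Give the $j$-th root the number $j$.

Starting from $(x,j)$, the network applies Lemma \ref{lem-search} nine times. After each search, it saves the record, replaces $x$ by $Hx+b$ and follows the pointer. It then evaluates \eqref{eq-glue} backwards through the nine records, starting from $0$. The width is $O(W)$ and the depth is $O(L)$. By eight applications of \eqref{eq-glue} and by \eqref{eq-params}, the error is
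\[
O\big((N_j\,m\log N)^{-1/D}\big)=O\big((\alpha_jn)^{-1/D}\big).
\]
Clipping the output coordinates to $[-1,1]$ does not increase it.
\end{proof}

\subsection{Universal Approximation with Rates}\label{sec-main}

Fix $1\leq p<\infty$, $p\leq q\leq\infty$ and $1\leq r\leq\infty$. Define
\begin{equation}\label{eq-rate}
\beta=\Big(1-\frac1r\Big)\Big(\frac1p-\frac1q\Big),\qquad
\varepsilon(n)=\begin{cases}
n^{-1/D}&\text{if }\beta>\beta_*,\text{ or }\beta=\beta_*\text{ and }q=\infty,\\
n^{-1/D}(\log n)^{\frac{D+1}{2D}}&\text{if }\beta=\beta_*\text{ and }q<\infty,\\
n^{-2\beta/(D-1)}&\text{if }\beta<\beta_* .
\end{cases}
\end{equation}

\begin{theorem}[Rate of approximation of OT maps]\label{thm-main}
There is a constant $A=A(D,p,q,r)$ with the following property. Let $\bP$ have a density $\rho\in L^r(I)$, let $M_q(\bQ)<\infty$, and let $T^*$ be the OT map from $\bP$ to $\bQ$. For all $W,L\geq A$, there is $T_\theta\in\cN(W,L)$ with
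\[
\bW_p\big((T_\theta)_\#\bP,\bQ\big)\leq\|T_\theta-T^*\|_{L^p(\bP)}\leq A\,(1+\|\rho\|_r)^{1/p}\,M_q(\bQ)\;\varepsilon(W^2L^2\log W).
\]
\end{theorem}

\begin{proof}
The left inequality follows by coupling $T_\theta(x)$ with $T^*(x)$. For the right one, we scale so that $M_q(\bQ)=1$. By \S\ref{sec-prelim}, and after dividing $W$ and $L$ by a constant, it suffices to build a step network of width $O(W)$ and depth $O(L)$. If $\beta=0$, the zero network works, so let $\beta>0$.

Put $\nu=\frac2{D-1}(1-\frac1r)$. If $0\leq f\lesssim1$ and $\|f\|_{p_*}\lesssim k^{-1/D}$, then H\"older's inequality gives, for $p\leq s<\infty$,
\begin{equation}\label{eq-holder}
\|f\|_{L^s(\bP)}\leq\|\rho\|_r^{1/s}\,\|f\|_{s/(1-1/r)}\lesssim(1+\|\rho\|_r)^{1/p}\,k^{-\min\{1/D,\ \nu/s\}}.
\end{equation}
We omit the factor $(1+\|\rho\|_r)^{1/p}$ from now on.

\textit{Truncation.} Let $T^*=\nabla\varphi$. For $j\geq0$, let $2^j\psi_j$ be the supremum of the affine minorants of $\varphi$ whose slope has norm at most $2^j$. Such minorants exist because $\bP(|T^*|\leq1)>0$. Thus $\psi_j\in\cF$. The function $2^j\psi_j$ lies between $\varphi$ and each tangent plane of admissible slope. Hence
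\[
T^*=2^j\nabla\psi_j\qquad\bP\text{-a.e. on }\{|T^*|\leq2^j\}.
\]
For $q=\infty$, the theorem follows from Lemma \ref{lem-core} for $\psi_0$ and \eqref{eq-holder} with $s=p$. Let now $q<\infty$ and $J=\lceil\frac\nu q\log_2n\rceil$. Then $2^J\asymp n^{\nu/q}$, and $J\leq WL$ if $A$ is large.

\textit{Choice of the truncation level.} For $1\leq j\leq J$, put $\lambda_j=2^{-(J-j)/12}$. Apply Lemma \ref{lem-core} to the single function $\psi_j$, with the size $(\lceil\lambda_jW\rceil+1,L)$ if $W\geq L$, and $(W,\lceil\lambda_jL\rceil)$ otherwise. Since $\log(\lambda_jW+1)\geq\lambda_j\log W$, we get networks $\widetilde G_j$ with $\|\widetilde G_j-\nabla\psi_j\|_{p_*}\lesssim(\lambda_j^3n)^{-1/D}$.

Let $j(x)$ be the largest $j$ with $|\widetilde G_j(x)|_1\geq\frac14$, or $0$ if there is none. If $W\geq L$, run the networks in parallel and compute the indicators $\one[j(x)\geq j]$ with step units. Otherwise, run them in series and keep a running maximum. We have $\sum_j\lambda_j\lesssim1$ and $J\lesssim\max\{W,L\}$. In both cases, $j(x)$ and $2^{j(x)}$ are therefore computed with width $O(W)$ and depth $O(L)$.

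Let $G$ be the network of Lemma \ref{lem-core} for $\psi_0,\dots,\psi_J$, with weights $\alpha_j$ chosen below. Our approximation is
\[
\widehat T(x)=2^{j(x)}G(x,j(x)).
\]
The product is available by Lemma \ref{lem-search}, since $2^J$ has $O(d)$ digits.

\textit{Pointwise error.} Put $f_j=|G(\cdot,j)-\nabla\psi_j|$ and
\[
Y_j=\big\{|\widetilde G_j-\nabla\psi_j|_1>\tfrac18\big\},\qquad
Z_j=\big\{x:\ j(x)=j,\ 2^j\leq\max\{1,8\sqrt D\,|T^*(x)|\}\big\}.
\]
We claim that, $\bP$-a.e.,
\begin{equation}\label{eq-three}
|\widehat T-T^*|\lesssim|T^*|\,\one[|T^*|>2^J]+\sum_{j=1}^J2^j\one_{Y_j}+\sum_{j=0}^J2^jf_j\one_{Z_j}.
\end{equation}
Let $j=j(x)$, and let $i\geq0$ be the least integer with $|T^*(x)|\leq2^i$. If $i>J$, the first term suffices. If $j<i\leq J$, then $|\nabla\psi_i(x)|>\frac12$ while $|\widetilde G_i(x)|_1<\frac14$. So $x\in Y_i$, and the error is $O(2^i)$. If $j\geq i$, the error equals $2^jf_j(x)\lesssim2^j$. In this case, either $j=0$, or $x\in Y_j$, or $|\nabla\psi_j(x)|_1\geq\frac18$. The first and the last alternatives imply $x\in Z_j$. This proves \eqref{eq-three}.

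\textit{Integration.} The first term of \eqref{eq-three} has $L^p(\bP)$ norm at most $2^{J(1-q/p)}\lesssim n^{-2\beta/(D-1)}$. By Markov's inequality, $|Y_j|\lesssim(\lambda_j^3n)^{-2/(D-1)}$, so $\bP(Y_j)\lesssim(\lambda_j^3n)^{-\nu}$. As $\nu/p\leq2$, the second term has norm
\[
\lesssim\sum_j2^j\,2^{(J-j)/2}\,n^{-\nu/p}\lesssim2^Jn^{-\nu/p}\lesssim n^{-2\beta/(D-1)}.
\]
Both bounds are $O(\varepsilon(n))$. It remains to treat the third term.

Suppose first that $\beta\neq\beta_*$. For $q_0\in(p,\infty)$, put $\beta_0=(1-\frac1r)(\frac1p-\frac1{q_0})$. We have $\bP(Z_j)\lesssim2^{-jq}$. If $\beta_0\leq\beta_*$, then H\"older's inequality and \eqref{eq-holder} with $\frac1s=\frac1p-\frac1{q_0}$ give
\begin{equation}\label{eq-level}
\|2^jf_j\one_{Z_j}\|_{L^p(\bP)}\lesssim2^{j(1-q/q_0)}(\alpha_jn)^{-2\beta_0/(D-1)}.
\end{equation}
If $\beta>\beta_*$, choose $q_0<q$ with $\beta_0=\beta_*$, and take $\alpha_j\propto2^{-\kappa j}$ with sum $1$. For a small constant $\kappa>0$, the bounds \eqref{eq-level} decrease geometrically and sum to $O(n^{-1/D})$. If $\beta<\beta_*$, choose $q_0>q$ with $\beta_0\leq\beta_*$, and take $\alpha_j\propto2^{-\kappa(J-j)}$. For small $\kappa$, the bounds increase geometrically, and their sum is
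\[
\lesssim2^{J(1-q/q_0)}n^{-2\beta_0/(D-1)}\asymp n^{-2\beta/(D-1)}.
\]

Finally, let $\beta=\beta_*$ and take $\alpha_j=1/(J+1)$. The sets $Z_j$ are disjoint, so the third term is $O((1+|T^*|)f)$ with $f=\sum_jf_j\one_{Z_j}$. By H\"older's inequality and the first step of \eqref{eq-holder} with $\frac1s=\frac1p-\frac1q$, its norm is
\[
\lesssim\|f\|_{p_*}\lesssim(J+1)^{\beta_*}\Big(\frac n{J+1}\Big)^{-1/D}\asymp n^{-1/D}(\log n)^{\frac{D+1}{2D}}.\qedhere
\]
\end{proof}

For a bounded density and $q>2D$, both inequalities of \citep[Theorem 1]{not} thus hold for the OT map, with squared error $\epsilon$, once $W^2L^2\log W$ exceeds a constant times $\epsilon^{-D/2}$. At constant width, this takes $O(\epsilon^{-D/4})$ parameters. The argument is not tied to the quadratic cost.

\begin{corollary}[Other strong costs]
Let $\mathcal Y\subset\R^Q$ be compact and $c\in C^2(\R^D\times\R^Q)$. Assume that a $C^3$ map $\Psi:\R^{2D}\to\R^Q$ satisfies $\Psi(x,\nabla_xc(x,y))=y$ on $I\times\mathcal Y$. Let $\bP$ be as in Theorem \ref{thm-main} and let $\bQ$ be any distribution on $\mathcal Y$. Then the optimal map for $c$ is approximated in $L^p(\bP)$ at the rate \eqref{eq-rate} with $q=\infty$. The constants also depend on $c,\Psi,\mathcal Y$ and $\|\rho\|_r$, but not on $\bQ$.
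\end{corollary}

\begin{proof}
By Kantorovich duality \citep[Theorem 5.10]{villani}, there is a function $\phi(x)=\min_{y\in\mathcal Y}\{c(x,y)-f(y)\}$ such that optimal plans are concentrated on the pairs attaining the minimum. For a.e.\ $x$, such a pair satisfies $\nabla\phi(x)=\nabla_xc(x,y)$. The optimal map is thus $\Psi(x,\nabla\phi(x))$. For constants $\Lambda,\Lambda'$ depending on $c$ and $\mathcal Y$, we have $(\Lambda|x|^2-\phi)/\Lambda'\in\cF$. Lemma \ref{lem-core} and \eqref{eq-holder} approximate $\nabla\phi$ at the stated rate by a bounded network. On a cube in $\R^{2D}$, a $C^3$ map is approximated uniformly by $\cN(W,L)$ within $O((WL)^{-3/D})$ \citep[Theorem 2.1]{yang}, which is $O(n^{-1/D})$. We compose the two networks and use that $\Psi$ is Lipschitz on this cube.
\end{proof}

With noise, the source needs no density at all. Let $\bS$ be uniform on $\eta I$, where $0<\eta\leq\frac12$, and consider the weak cost $C(x,\mu)=\bW_2^2(\delta_x*\bS,\mu)$. Up to a constant, it is the quadratic cost minus twice the maximal covariance of $\mu$ with $\bS$. Like \eqref{eq-weak}, it rewards diverse outputs. Costs of this type appear in \citep{bbhk}, and smoothing of the source is used in neural OT by \citet{choi}.

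\begin{corollary}[Stochastic OT maps for an arbitrary source]
Let $\bP$ be any distribution on $\frac12I$, and let $M_q(\bQ)<\infty$ with $q>2$. For the cost above, there is a stochastic OT map $T^*$ such that, for all $W,L\geq A$, some $T_\theta\in\cN(W,L)$ satisfies
\[
\bW_2\big((T_\theta)_\#(\bP\times\bS),\bQ\big)\leq\|T_\theta-T^*\|_{L^2(\bP\times\bS)}\lesssim\eta^{-D/2}M_q(\bQ)\,\varepsilon(n),
\]
where $A$ and $\varepsilon$ are taken with $p=2$ and $r=\infty$.
\end{corollary}

\begin{proof}
Let $T_0$ be the OT map from $\bP*\bS$ to $\bQ$, and put $T^*(x,z)=T_0(x+z)$. By the joint convexity of $\bW_2^2$, every plan has cost at least $\bW_2^2(\bP*\bS,\bQ)$. The plan of $T^*$ has cost at most $\int|x+z-T_0(x+z)|^2d\bP\,d\bS$, which is the same number. The distribution $\bP*\bS$ lives on $I$ and has density at most $(2\eta)^{-D}$. We apply Theorem \ref{thm-main} to $T_0$ and absorb the sum $x+z$ into the first layer.
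\end{proof}

\section{Sharpness}\label{sec-lower}

In this section, a network may take a noise input $z\sim\bS$ of any fixed dimension and distribution, and errors are measured in $L^p(\bP\times\bS)$. Recall $V$ and $\bar n$ from \eqref{eq-pdim}.

\begin{lemma}[Too many signs]\label{lem-signs}
Let $K\geq100V$, let $A_1,\dots,A_K$ be disjoint sets of positive $\bP$-measure, and let $\vartheta(x)$ be measurable. Suppose that real functions $f_\xi(x,z)$, $\xi\in\{\pm1\}^K$, satisfy $\xi_k(f_\xi-\vartheta)\geq e_k>0$ for a.e.\ $(x,z)$ with $x\in A_k$. If $e_k^p\,\bP(A_k)\geq\Delta^p/K$ for all $k$, then some $f_\xi$ is at distance at least $\Delta/8$ from $\cN(W,L)$.
\end{lemma}

\begin{proof}
Choose any network $f^\xi$ for each $\xi$. Draw $x_k\sim\bP(\cdot|A_k)$, one $z\sim\bS$ and a uniform $\xi$, all independently. Call $k$ wrong if $\one[f^\xi(x_k,z)>\vartheta(x_k)]\neq\one[\xi_k=1]$. A fixed $z$ can be absorbed into the biases. So, given the $x_k$ and $z$, networks produce at most $(eK/V)^V\leq e^{K/16}$ patterns. By Hoeffding's inequality, $\xi$ is within Hamming distance $K/4$ of a given pattern with probability at most $e^{-K/8}$. The expected number of wrong indices is therefore at least $(1-e^{-K/16})K/4\geq K/8$. At a wrong index, $|f^\xi-f_\xi|\geq e_k$. Hence the average of $\|f^\xi-f_\xi\|^p_{L^p(\bP\times\bS)}$ over $\xi$ is at least $\Delta^p/8$. As the networks $f^\xi$ were arbitrary, the claim follows.
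\end{proof}

\subsection{Strong Quadratic Cost}

\begin{theorem}[Lower bound]\label{thm-lower}
Let $p,q,r$ be as in \S\ref{sec-main}. For all sufficiently large $W,L$, there are $\bP,\bQ$ with $\|\rho\|_r\leq2$ and $M_q(\bQ)\leq1$ such that
\[
\|T_\theta-T^*\|_{L^p(\bP\times\bS)}\gtrsim\varepsilon(\bar n)\qquad\text{for every }T_\theta\in\cN(W,L).
\]
\end{theorem}

\begin{proof}
Write $x=(x',x_D)$ and $s=x_D+|x'|^2/D$. The change of variables $x\mapsto(x',s)$ preserves volume. The set $\{|x'|_\infty\leq1,\ 0\leq s\leq1\}$ lies in $I$, and $I\cap\{s<0\}$ has volume at least $1$.

\textit{One layer.} Let $\Theta(0)=0$ and $\Theta'(t)=\min\{t_+,2\}$. For $t\geq0$ and $\delta\in\{4^{-1},4^{-2},\dots\}$, put $\phi(x)=\delta\,\Theta((s-t)/\delta)$. This function is convex, vanishes for $s\leq t$, and has gradient $O(1)$ on $I$. On the layer $\Sigma=\{|x'|_\infty<1,\ t+\delta<s<t+2\delta\}$, we have
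\begin{equation}\label{eq-hess}
\nabla^2\phi[v,v]\geq\delta^{-1}\ip{\nabla s}v^2+2|v'|^2/D .
\end{equation}
Let $k_0\geq\delta^{-(D-1)/2}$, and let $h$ be the largest power of $2$ not exceeding $(\sqrt\delta/k_0)^{1/D}$. Then $h\leq\sqrt\delta$. In the coordinates $(x',s)$, cut $\Sigma$ into boxes with sides $h,\dots,h,h\sqrt\delta$. Their number lies between $k_0$ and $O(k_0)$.

Fix a smooth function $\chi$, compactly supported in $(0,1)^D$, with $\partial_D\chi\geq1$ on a set of positive volume. On the $k$-th box, add $\kappa h^2\xi_k\chi$ to $\phi$, where $\chi$ is evaluated in the rescaled coordinates of the box. The Hessian of this term is bounded in absolute value by
\[
O(\kappa)\big(|v'|^2+\delta^{-1}\ip{\nabla s}v^2+h\delta^{-1/2}|v'|^2\big).
\]
By \eqref{eq-hess}, for a small constant $\kappa$, the perturbed function $\phi_\xi$ is locally convex everywhere, hence convex. Its gradient is still $O(1)$ on $I$. On a subset $A_k$ which fills a fixed fraction of the $k$-th box,
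\begin{equation}\label{eq-margin}
\xi_k(\partial_D\phi_\xi-\partial_D\phi)\geq\kappa h/\sqrt\delta\asymp k_0^{-1/D}\delta^{-\beta_*}.
\end{equation}

\textit{Stacking layers.} Take $J$ layers $\Sigma_j$ with $\delta_1>\dots>\delta_J$, $t_1=0$, $t_{j+1}=t_j+2\delta_j$, and $k_0=100V/J$. They lie in $\{0<s<1\}$. We will use $J>1$ only when $r>1$ and $q<\infty$. Put
\[
\mu_j=J^{-1}(J\delta_j)^{1-1/r},\qquad a_j=\kappa'(J\mu_j)^{-1/q},\qquad\varphi_\xi=\sum_ja_j\phi_{j,\xi},
\]
with separate signs for all boxes of all layers. By concavity, $\sum_j\mu_j\leq1$. Let $\bP$ spread the mass $\mu_j$ uniformly on $\Sigma_j$, and the remaining mass uniformly on $I\cap\{s<0\}$. Since $|\Sigma_j|\geq\delta_j$, each of these two parts of the density has $L^r$ norm at most $1$.

The gradient of $\varphi_\xi$ vanishes on $\{s<0\}$. On $\Sigma_j$, it is $O(a_1+\dots+a_j)=O(a_j)$, because the $a_j$ grow geometrically if $J>1$. For a small constant $\kappa'$, the distribution $\bQ_\xi=(\nabla\varphi_\xi)_\#\bP$ thus has $M_q(\bQ_\xi)\leq1$. Its OT map is $\nabla\varphi_\xi$.

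Apply Lemma \ref{lem-signs} with $f_\xi=\partial_D\varphi_\xi$ and $\vartheta=\sum_ja_j\partial_D\phi_j$. There are $K\geq100V$ boxes, with $K\asymp Jk_0$. In the $j$-th layer, $\bP(A_k)\asymp J\mu_j/K$. By \eqref{eq-margin}, we may take
\[
\Delta\asymp\min_j\ a_j(J\mu_j)^{1/p}\,k_0^{-1/D}\delta_j^{-\beta_*}\asymp J^{\beta+1/D}\,V^{-1/D}\min_j\delta_j^{\beta-\beta_*}.
\]
The only constraint is $\delta_J\geq k_0^{-2/(D-1)}$. The choice $J=1$, $\delta_1=\frac14$ gives $V^{-1/D}$. The choice $J=1$, $\delta_1\asymp k_0^{-2/(D-1)}$ gives $V^{-2\beta/(D-1)}$. If $\beta=\beta_*$ and $q<\infty$, take $\delta_j=4^{-j}$ and let $J$ be a small multiple of $\log V$, rounded down. This gives $V^{-1/D}(\log V)^{(D+1)/(2D)}$.
\end{proof}

We have $\bar n\asymp n$ if $L$ is at most a fixed power of $W$, or if $W$ is bounded. In these ranges, Theorems \ref{thm-main} and \ref{thm-lower} determine the worst-case error up to constants. They also show that there is no uniform rate for $q=p$ or for $r=1$.

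\subsection{Weak Quadratic Cost}

The theorem of \citet{not} covers all stochastic transport maps. In that generality, it cannot be made quantitative, even for a uniform source and bounded targets. The obstruction already appears for the optimal maps of the cost \eqref{eq-weak}.

\begin{proposition}[No rate for the $\gamma$-weak cost]
Let $0<\gamma\leq1$, let $\bP$ be uniform on $I$ and let $\bS$ be atomless. For all $W,L$, there is $\bQ$ supported in $4\gamma^{-1}I$ such that $\|T_\theta-T^*\|_{L^2(\bP\times\bS)}\geq1/(16\gamma)$ for every $T_\theta\in\cN(W,L)$ and every stochastic OT map $T^*$ for the cost \eqref{eq-weak}.
\end{proposition}

\begin{proof}
Cut $I$ into $K$ equal slabs $A_k$ according to $x_D$. For $\xi\in\{\pm1\}^K$, draw $X\sim\bP$. If $X\in A_k$ with $\xi_k=1$, add an independent symmetric $\pm3$ to its first coordinate. Let $\bQ_\xi$ be the law of the result divided by $\gamma$.

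If $\bar\mu$ is the mean of $\mu$, the cost \eqref{eq-weak} equals
\[
\frac1{2\gamma}|\gamma\bar\mu-x|^2+\frac{1-\gamma}2\int|y|^2d\mu(y)+\frac{\gamma-1}{2\gamma}|x|^2 .
\]
The integrals of the last two terms depend only on the marginals. The plan just described makes the first term vanish. Hence every optimal pair $(X,Y)$ satisfies $\mathbb E[\gamma Y|X]=X$. As $\gamma Y_D$ and $X_D$ have the same law, $\mathbb E(\gamma Y_D-X_D)^2=0$. By the form of $\bQ_\xi$, on $\{X\in A_k\}$ we get $|\gamma Y_1|\geq2$ if $\xi_k=1$, and $|\gamma Y_1|\leq1$ otherwise.

Suppose that for each $\xi$ some stochastic OT map $T^*_\xi$ is closer than $1/(16\gamma)$ to a network. The absolute value of the first output of that network lies in $\cN(W+2,L+1)$. Apply Lemma \ref{lem-signs} to this class, with $K$ large, $p=2$, $f_\xi=|(T^*_\xi)_1|$, $\vartheta=3/(2\gamma)$ and $e_k=\Delta=1/(2\gamma)$. This gives a contradiction.
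\end{proof}

\section{Discussion}

\textbf{Potential impact.} For a bounded density and a bounded target, the discontinuities of an OT map do not slow down its $L^2$ approximation. They set the rate only when $\beta<\beta_*$, i.e., for heavy-tailed targets, concentrated sources or strong norms. The choice of a weak cost also matters: rewarding the maximal covariance with the noise keeps a rate, while rewarding the variance does not.

\textbf{Limitations.} If $W$ is unbounded and $L$ is superpolynomial in $W$, our bounds differ by a power of $\min\{\log(WL),W\}/\log W$, a gap inherited from \eqref{eq-pdim}. The constants depend on $D$. The results concern ReLU networks with unrestricted weights, and the weights we construct have $O(L\log W)$ bits before the step units are replaced. We do not claim that training finds these networks.

\end{document}
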